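# Approximation Rates With Fuzzy ART and Fuzzy ARTMAP: What Competition Between Templates Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy ART and Fuzzy ARTMAP are universal approximators because their templates can tile the input space. Templates can also overlap and compete, and this paper asks how much of the curse of dimensionality that competition removes. Fix the input dimension $m\ge3$ and let the $L^1$ error $\epsilon$ tend to zero. A generic smooth function needs on the order of $\epsilon^{-m}$ nodes, so here tiling cannot be improved. A generic half-space needs $\epsilon^{-m/2+O(1)}$ nodes, and exactly on the order of $\epsilon^{-(m-1)/2}$ when $m$ is odd. For a class with a smooth curved boundary, $O(\epsilon^{-(3m-2)/4})$ nodes always suffice, and a fixed parabolic cylinder requires a constant times $\epsilon^{-(3m-7)/4}$. To leading order in $m$, competition therefore removes none, one half, or one quarter of the exponent. The lower bounds hold for all weights, choice parameters and vigilance values.

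**Keywords:** Adaptive Resonance Theory, Neural Networks, Approximation Rates, Curse of Dimensionality.

## I. Introduction

Fuzzy ART [1] and Fuzzy ARTMAP [2] were introduced in the early 1990s and have led to a large family of architectures [3]. Verzi, Heileman, Georgiopoulos and Anagnostopoulos established their universal approximation property by assigning one node to each dyadic cube [4]. They noted that this construction suffers from the curse of dimensionality. In their network, competition between committed nodes only settles ties on the boundaries of cubes.

Rates are known for several related models. Adaptive dyadic partitions approximate a class with a smooth boundary using $O(\epsilon^{-(m-1)})$ cells [5], and oblique cuts improve on this [6]. Sets with $C^2$ boundaries have metric entropy exponent $(m-1)/2$ [7], which ReLU networks attain [8]. For smooth real functions, long thin convex cells lower the exponent of piecewise constant approximation from $m$ to $(m+1)/2$ [9]. These results do not settle the question for Fuzzy ART. The region won by a node can be thin, oblique and nonconvex, but it cannot be chosen freely.

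In this paper we obtain the following exponents of $1/\epsilon$ for the number of nodes.

| Target | Necessary | Sufficient |
|---|---|---|
| Generic $C^1$ function | $m$ | $m$ |
| Generic half-space | $\lceil m/2\rceil-1$ | $\lfloor m/2\rfloor$ |
| $C^2$ boundary, worst case | $(3m-7)/4$ | $(m-1+\lfloor m/2\rfloor)/2$ |

Both classification upper bounds improve on the dyadic exponent $m-1$ for every $m\ge3$. For $m\ge6$ the last lower bound exceeds the entropy exponent. Each lower bound concerns one fixed target, so none comes from counting parameters. We know of no earlier bounds of this kind for these networks.

Some of the ideas used have precedents. Comparing two numbers by interleaving two lists of rules, and obtaining a lower bound from the highest ranked rule, are familiar from decision lists and rectangle overlays [10], [11]. Our lower bound for curved boundaries uses a noncommutative relative of balancing games [12] and Minkowski games [13]. It also uses the standard fact that commutators grow quadratically in the Heisenberg group.

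We first describe the networks. We then give a general tool for lower bounds and treat smooth functions, flat boundaries and curved boundaries in turn. We close with what remains open.

## II. Fuzzy ART and Fuzzy ARTMAP

### A. Fuzzy ART

**Choice.** An input $x\in[0,1]^m$ is complement coded as $I=(x,x^c)$. Node $j$ of the $F_2$ layer has weights $w_j=(p_j,q_j^c)\in[0,1]^{2m}$ and match

$$M_j(x)=|I\wedge w_j|=\sum_{i=1}^m\big[\min(x_i,p_{ji})+\min(1-x_i,1-q_{ji})\big].\tag{1}$$

Given a choice parameter $\alpha>0$ and a vigilance $\rho\in[0,1]$, its choice value is

$$T_j(x)=\begin{cases}M_j(x)/(\alpha+|w_j|),&M_j(x)\ge\rho m,\\0,&\text{otherwise.}\end{cases}\tag{2}$$

The *winner* $J(x)$ is the node of greatest choice value, with ties going to the lowest index. One node is uncommitted. Its weights all equal one, and its choice value is $m/(\alpha+2m)$.

**Templates.** The template of a committed node is the box $\prod_i[p_{ji},q_{ji}]$. Its *size* $s_j$ is the sum of its side lengths. If $d_j(x)$ is the $\ell_1$ distance from $x$ to the box, then $M_j=m-s_j-d_j$. Thus, when $\rho=0$,

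$$1-T_j(x)=\frac{\alpha+d_j(x)}{\alpha+m-s_j}.\tag{3}$$

We call (3) the *cost* of node $j$.

### B. Fuzzy ARTMAP

In Fuzzy ARTMAP, the MAP field links each input node $j$ to a B-side template, which supplies an output $o_j$. In the modified Fuzzy ART network of [4], $o_j$ is an output weight. Both networks compute

$$\phi(x)=o_{J(x)}.$$

Fix any $\alpha>0$. Let $N(f,\epsilon)$ be the least number of input-side $F_2$ nodes for which some weights, indices, outputs and vigilance give $\|f-\phi\|_1\le\epsilon$. In the lower bounds even the uncommitted node may have an output. In the constructions it never wins.

## III. Main Results

Throughout, $m\ge3$, and $\epsilon$ and $h$ are sufficiently small. The positive constants $c,C,D$ may depend on $m$ and the target, and in upper bounds on $\alpha$. They never depend on $\epsilon$, $h$ or the network. Lebesgue measure is written $\operatorname{vol}$.

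The lower bounds use displacements that the winner cannot detect. For $j=J(x)$, define the *slope* $\sigma(x)\in\{-1,0,1\}^m$ and the *clearances* $\delta_i(x)$ by

$$\sigma_i(x)=\mathbf 1\{x_i<p_{ji}\}-\mathbf 1\{x_i>q_{ji}\},\qquad \delta_i(x)=\min\big(|x_i-p_{ji}|,\,|x_i-q_{ji}|\big).$$

A vector $v$ is *blind at $x$* if $\sigma(x)\cdot v=0$ and $|v_i|<\delta_i(x)$ whenever $v_i\ne0$. By (1), a blind vector satisfies $M_j(x+v)=M_j(x)$. Note also that, for a given winner, the condition $\delta_i(x)\le t$ confines $x_i$ to a set of length at most $4t$.

**Lemma 1:** Let $X\subset[0,1]^m$ be finite and nonempty. Suppose each $x\in X$ has a partner $x'\in X$ with $x'-x$ blind at $x$. Then $\phi(x')=\phi(x)$ for some $x\in X$.

*Proof.* Among the points of $X$ whose winning choice value is greatest, choose $x$ so that $j=J(x)$ is least. Node $j$ has the same choice value at $x'$ as at $x$. By the choice of $x$, no node beats it at $x'$ in value or in the tie-break. Hence $J(x')=j$. ◊

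**Lemma 2:** Let $Y$ and $Z$ be measurable sets and let $\Delta>0$. Let $\Theta$ be a finite nonempty family of volume-preserving affine maps sending $Y$ into $[0,1]^m$, and put $X(y)=\{\theta y:\theta\in\Theta\}$. Call $x$ *accurate* if $|f(x)-\phi(x)|<\Delta/2$.

Suppose that, for every $y\in Y$, every accurate $x\in X(y)\setminus Z$ has a partner $x'\in X(y)$ such that $x'-x$ is blind at $x$ and $|f(x')-f(x)|\ge\Delta$. Then

$$\operatorname{vol}Y\le|\Theta|\left(\operatorname{vol}Z+\frac{2\|f-\phi\|_1}{\Delta}\right).\tag{4}$$

*Proof.* If every point of $X(y)$ were accurate and outside $Z$, each point would have a different output from its partner, contrary to Lemma 1. So for every $y\in Y$, some $\theta y$ is inaccurate or lies in $Z$. The inaccurate set has volume at most $2\|f-\phi\|_1/\Delta$. Summing over $\theta$ gives (4). ◊

### A. Smooth Functions

**Theorem 1:** Let $f\in C^1([0,1]^m)$. Suppose that at some interior point the numbers $|\partial_1f|,\dots,|\partial_mf|$ are nonzero and distinct. Then

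$$c\,\epsilon^{-m}\le N(f,\epsilon)\le C\epsilon^{-m}.$$

*Proof.* For the upper bound use the grid of [4], with $n^m$ cubes and $\rho=1-1/n$. Each node passes the vigilance test exactly on its cube, and for large $n$ it beats the uncommitted node there. Since $f$ is Lipschitz, the error is $O(1/n)$.

For the lower bound, let $V$ consist of the vectors $e_i$ and $e_i\pm e_k$ with $i<k$. There are a cube $U$ and a number $\lambda>0$ such that $|v\cdot\nabla f|\ge\lambda$ on $U$ for all $v\in V$. Let $Y$ be the concentric cube of half the side, and put $\Delta=\lambda h$. Let $\Theta$ consist of the translations by $h\sum_{v\in V'}v$ for $V'\subset V$. These send $Y$ into $U$.

Take a network with $N$ nodes and error at most $\epsilon$. Let $Z$ be the set of accurate points of $U$ at which at least $m-1$ clearances are at most $h$. Fix the winner $j$ and those $m-1$ coordinates. The condition $|f-o_j|<\lambda h/2$ confines the remaining coordinate to an interval of length at most $h$. Hence $\operatorname{vol}Z\le CNh^m$.

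An accurate point $x\in X(y)\setminus Z$ has two coordinates $i<k$ with clearance greater than $h$. Some $v\in\{e_i,e_k,e_i+e_k,e_i-e_k\}$ is orthogonal to $\sigma(x)$. Adding $v$ to $V'$, or removing it, gives a partner $x'=x\pm hv$ as required by Lemma 2. Therefore

$$c\le Nh^m+\epsilon/h.$$

Taking $h$ to be a large constant multiple of $\epsilon$ proves the claim. ◊

### B. Overlapping Templates

For classification, competition does help. Within a small cell a smooth boundary is nearly flat, so the class is decided by comparing two partial sums. One family of templates can tabulate the first sum and another family the second. The competition then makes the comparison, so the sizes of the two tables add instead of multiplying.

**Lemma 3:** Let $F$ be $C^2$ near $[0,1]^m$, with $\nabla F\ne0$ wherever $F=0$. Put $f=\mathbf 1\{F>0\}$ and $k=\lfloor m/2\rfloor$. Then

$$N(f,\epsilon)\le C\epsilon^{-(m-1+k)/2}.$$

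If $F$ is affine, then $N(f,\epsilon)\le C\epsilon^{-k}$.

*Proof.* By compactness and the condition on $\nabla F$,

$$\operatorname{vol}\{x\in[0,1]^m:|F(x)|\le t\}\le Ct.\tag{5}$$

Divide the cube into $n^m$ cells $Q=Q'\times[\ell/n,(\ell+1)/n]$. Call a cell *mixed* if it meets $\{F=0\}$, and *pure* otherwise. By (5) there are $O(n^{m-1})$ mixed cells. Fix an integer $r\ge1$ and a number $0<\gamma<1/(4n)$, and set $\rho=0$.

*The templates.* Each template of $Q$ is the product of a *base* contained in $Q'$ and the interval

$$\Big[\tfrac{\ell}{n}+\gamma,\ \tfrac{\ell}{n}+2\gamma\Big]\ \ (\ell\text{ even}),\qquad \Big[\tfrac{\ell+1}{n}-2\gamma,\ \tfrac{\ell+1}{n}-\gamma\Big]\ \ (\ell\text{ odd}).$$

The intervals of adjacent layers are mirror images in their common boundary. So a point inside a layer is strictly nearest to the interval of that layer.

A mixed cell has two families of bases.

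- Family 0 has output 0. Its bases are obtained by cutting each of the first $k$ sides of $Q'$ into $r$ equal parts.
- Family 1 has output 1. Its bases are obtained by cutting each of the last $k$ sides of $Q'$ in the same way.

The sides of every such base sum to $s'=(m-1-k+k/r)/n$. Since $m\ge3$, the number $s'/(m-1)$ lies in $[1/(3n),1/n]$. In a pure cell, cover $Q'$ by $3^{m-1}$ subcubes of that side, use them as bases, and give them the correct output.

All templates now have size $s=s'+\gamma\le m/n$, and their number is

$$O(n^m+n^{m-1}r^k).\tag{6}$$

Every input is within distance $1/n$ of a template. By (3), the best committed choice value tends uniformly to $m/(\alpha+m)$ as $n\to\infty$. It therefore exceeds that of the uncommitted node once $n\ge n_0(m,\alpha)$.

Discard the points whose last coordinate is within $2\gamma$ of a multiple of $1/n$, and the points lying over boundaries of bases. They have volume at most $4n\gamma$. At a remaining point $x$, the nodes of least cost are exactly the nodes of its cell whose bases contain $(x_1,\dots,x_{m-1})$.

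In a pure cell all of these nodes are correct. In a mixed cell there are two, one from each family. Their common distance from $x$ is a function $d(x_m)$, which is affine with slope $\pm1$ on the remaining part of the cell.

*Breaking the ties.* Write the first-order Taylor polynomial of $F$ at the center of a mixed cell as

$$A(x_1,\dots,x_k)+B(x_{k+1},\dots,x_{m-1})+\kappa\,\frac{\alpha+d(x_m)}{\alpha+m-s},$$

where $A$ and $B$ are affine and $\kappa$ is a constant. Since $2k\ge m-1$, every variable of $B$ is subdivided in family 1. Let $A_j$ and $B_j$ denote values at the center of base $j$.

For a small $\eta>0$, move the two endpoints of the last side of each template in the cell. The endpoint facing the middle of the layer controls the distance, and the other endpoint then controls the size.

- In family 0, make the distance $d+\eta A_j$ and the size $s+\eta\kappa$.
- In family 1, make the distance $d-\eta B_j$ and keep the size $s$.

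For small $\eta$ the templates are still boxes in the unit cube. Let $j$ in family 0 and $j'$ in family 1 be the nodes that were tied at $x$. By (3),

$$\log\frac{1-T_j(x)}{1-T_{j'}(x)}=\frac{\eta}{\alpha+d}\left[A_j+B_{j'}+\kappa\,\frac{\alpha+d}{\alpha+m-s}\right]+O(\eta^2).$$

The bracket differs from $F(x)$ by at most $t=C\big(1/(nr)+1/n^2\big)$. The term $1/n^2$ is absent when $F$ is affine.

At a fixed $x$, nodes that were strictly worse remain so for small $\eta$. Hence every remaining $x$ with $|F(x)|>t$ is classified correctly for all sufficiently small $\eta$. By (5) and dominated convergence, the upper limit of the error as $\eta\to0$ is at most $Ct+4n\gamma$.

Choose $\gamma$ and then $\eta$ small. In general take $n=r$ of order $\epsilon^{-1/2}$. For affine $F$ take $n=n_0$ and $r$ of order $\epsilon^{-1}$. The bounds follow from (6). ◊

### C. Flat Boundaries

**Theorem 2:** Let $F(x)=\nu\cdot(x-x_0)$, where $x_0\in(0,1)^m$ and the entries of $\nu$ are linearly independent over $\mathbb Q$. Then $f=\mathbf 1\{F>0\}$ satisfies

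$$c\,\epsilon^{-(\lceil m/2\rceil-1)}\le N(f,\epsilon)\le C\epsilon^{-\lfloor m/2\rfloor}.$$

For odd $m$, both exponents equal $(m-1)/2$.

*Proof.* Lemma 3 gives the upper bound. Put $k=\lceil m/2\rceil-1$. A *type* is a pair $S=(E,\sigma)$, where $E$ is a set of at least $m-k+1$ coordinates and $\sigma\in\{-1,0,1\}^m$. Let $r$ be the number of types.

Any two types $S=(E,\sigma)$ and $T=(E',\sigma')$, equal or not, have $|E\cap E'|\ge m-2k+2\ge3$. So some nonzero rational vector supported on $E\cap E'$ is orthogonal to both $\sigma$ and $\sigma'$. It is not orthogonal to $\nu$. Rescale it to obtain $v_{ST}=v_{TS}$ with $\nu\cdot v_{ST}=1$. Let $D$ bound the absolute values of the entries of all these vectors.

Put $P_S=\{v_{ST}:T\text{ a type}\}$ and form the Minkowski sums

$$X^+=\sum_SP_S,\qquad X^-=\bigcup_R\ \sum_{S\ne R}P_S.$$

For every type $S$, each point of either set can be moved into the other set by a vector of $\pm P_S$. From $X^+$, subtract the summand belonging to $P_S$. From the part of $X^-$ that omits $R$, add $v_{RS}\in P_R\cap P_S$.

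Let $U'$ be a small cube centered at $x_0$, and put

$$Y=\{y\in U':-rh<F(y)<-(r-1)h\}.$$

Then $\operatorname{vol}Y\ge ch$. For $y\in Y$ we have $0<F<h$ on $y+hX^+$ and $-h<F<0$ on $y+hX^-$. Let $\Theta$ consist of the translations by the vectors of $h(X^+\cup X^-)$, and let $\Delta=1$.

Take a network with $N$ nodes and error at most $\epsilon$. Let $Z$ be the set where $|F|<h$ and at least $k$ clearances are at most $Dh$. Given the winner and the choice of these $k$ coordinates, each is confined to length $O(h)$. The condition $|F|<h$ confines one more coordinate to length $O(h)$. Thus $\operatorname{vol}Z\le CNh^{k+1}$.

At $x\in X(y)\setminus Z$, the pair $S=(\{i:\delta_i(x)>Dh\},\sigma(x))$ is a type. Every vector of $\pm hP_S$ is blind at $x$, so $x$ has a partner in the opposite class. Lemma 2 gives

$$ch\le Nh^{k+1}+\epsilon.$$

Take $h$ to be a large constant multiple of $\epsilon$. ◊

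Overlap is essential to the upper bound. Suppose that $\phi$ is constant on each of $N$ disjoint boxes that tile the cube. The slab $\{|F|<h\}$ has volume at least $ch$. Outside a set of volume $CNh^m$ near the corners of the boxes, each of its points shares a box with one of the $m$ points $x-2F(x)e_i/\nu_i$. These maps preserve volume and reverse the sign of $F$. Hence $ch\le Nh^m+\epsilon$, and every such tiling needs $c\,\epsilon^{-(m-1)}$ boxes.

### D. Curved Boundaries

Theorem 2 used a direction to which two nodes are both blind. On a curved boundary, two nodes can be defeated even when they share no such direction. Their blind motions along the boundary do not commute, and the commutator takes the place of the shared direction. To handle all types at once we use a game.

Let $\Gamma$ be a group in which every commutator $[g,g']=gg'g^{-1}g'^{-1}$ is central. For each $S$ in a finite nonempty set $\mathcal S$, let $G_S$ be a finitely generated subgroup and $z_S$ a central element.

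The position starts at the identity. At each turn an opponent names some $S$. The player then picks $g\in G_S$ and multiplies the position on the left by $z_S^{\pm1}g$. The signs alternate from turn to turn.

**Lemma 4:** Suppose that $z_Sz_T^{-1}\in\langle G_S,G_T\rangle$ for all $S$ and $T$. For either initial sign, the player has a strategy that keeps the position in a fixed finite set.

*Proof.* We use induction on $|\mathcal S|$. If $|\mathcal S|=1$, always pick $g=1$.

Otherwise let $H$ be the group generated by all the $G_S$. Choose generators $g_1,\dots,g_n$ of $H$, with $n\ge1$, each lying in some $G_S$. Let $z$ be one of the $z_S$. Because the signs alternate, the position is $\pi$, $z\pi$ or $z^{-1}\pi$, where $\pi\in H$ is obtained by replacing every $z_S$ by $z_Sz^{-1}$. It suffices to keep $\pi$ in a finite set.

*Inserting an element.* Given $a\in G_S$, the player can act as follows. Until $S$ is named, follow the strategy for $\mathcal S\setminus\{S\}$ as though a new game had begun. When $S$ is named, pick $a$.

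By induction, the product of the moves made while waiting stays in a finite set. So there is a finite set $W\subset H$, independent of $a$ and $\pi$, with the following property. Starting from $\pi$, the reduced position stays in $W\pi$ during the wait, and if the wait ends it becomes $ae\pi$ for some $e\in W$.

*Short words.* For an integer $R\ge1$, let $B(R)$ be the finite set of elements

$$g_1^{k_1}\cdots g_n^{k_n}\prod_{i<j}[g_i,g_j]^{l_{ij}},\qquad |k_i|\le R,\quad|l_{ij}|\le R^2.\tag{7}$$

Every element of $H$ lies in some $B(R)$. An integer $l$ with $|l|\le R^2$ can be written $Rl'+l''$ with $|l'|,|l''|\le R$, and then

$$[g_i,g_j]^l=[g_i^R,g_j^{l'}]\,[g_i,g_j^{l''}].$$

Hence each $\pi\in B(R)$ has an inverse of the form $a_K\cdots a_1$, where $K=n+4n(n-1)$ and each $a_i$ is a power $g_j^k$ with $|k|\le R$. The length $K$ does not depend on $R$.

*A round.* Starting from $\pi\in B(R)$, insert $a_1,\dots,a_K$ in order. If the round is completed, it ends at

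$$a_Ke_K\cdots a_1e_1\,\pi=e_K\cdots e_1\prod_{i\ge j}[a_i,e_j],\qquad e_j\in W.\tag{8}$$

The product $e_K\cdots e_1$ ranges over a finite set independent of $R$. Also $[g_j^k,e]=[g_j,e]^k$, and each $[g_j,e]$ with $e\in W$ is a fixed product of the commutators in (7).

So (8) can be written in the form (7) with $|k_i|\le C$ and $|l_{ij}|\le CR$, where $C$ is independent of $R$. Fix $R\ge C$. Then every completed round ends in $B(R)$, and only finitely many positions can occur during a round. The player repeats rounds forever. ◊

**Theorem 3:** Every $f$ as in Lemma 3 satisfies

$$N(f,\epsilon)\le\begin{cases}C\epsilon^{-(3m-3)/4},&m\text{ odd},\\ C\epsilon^{-(3m-2)/4},&m\text{ even}.\end{cases}$$

Conversely, let $x_0\in(0,1)^m$, let the $2m$ entries of $\nu,b\in\mathbb R^m$ be algebraically independent over $\mathbb Q$, and put

$$F(x)=\nu\cdot(x-x_0)+\xi(x)^2,\qquad \xi(x)=b\cdot(x-x_0).$$

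Then $f=\mathbf 1\{F>0\}$ satisfies

$$N(f,\epsilon)\ge c\,\epsilon^{-(3m-7)/4}.$$

*Proof.* The upper bound is Lemma 3. For the lower bound we construct the maps required by Lemma 2.

*Types.* The forms $v\mapsto\nu\cdot v$ and $v\mapsto b\cdot v$ are linearly independent on every rational subspace of dimension at least two. Indeed, for independent rational vectors $v$ and $v'$, the determinant $(\nu\cdot v)(b\cdot v')-(\nu\cdot v')(b\cdot v)$ is a nonzero rational polynomial in $(\nu,b)$.

A *type* is now a triple $S=(E,L,\sigma)$, where $L\subset E\subset\{1,\dots,m\}$, $|L|=3$ and $\sigma\in\{-1,0,1\}^m$. Choose $u_S$ and $v_S$, supported on $L$ and orthogonal to $\sigma$, with

$$\nu\cdot v_S=b\cdot u_S=1,\qquad b\cdot v_S=\nu\cdot u_S=0.$$

Give the type the length

$$\ell_S=h^{(|E|-2)/(m-1)},\qquad\text{so that}\quad h\le\ell_S\le h^{1/(m-1)}.$$

Call distinct types $S=(E,L,\sigma)$ and $T=(E',L',\sigma')$ *close* if $|E\cap E'|\ge4$. For close types choose $v_{ST}=v_{TS}$, supported on $E\cap E'$ and orthogonal to $\sigma$, $\sigma'$ and $b$, with $\nu\cdot v_{ST}=1$. If the types are not close, then $|E|+|E'|\le m+3$, and so

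$$\ell_S\ell_T\ge h.\tag{9}$$

*Motions.* Let $\tau(v)$ denote translation by $v$, and define

$$\Phi_S^t(x)=x+tu_S-\big(2t\,\xi(x)+t^2\big)v_S.$$

This map increases $\xi$ by $t$, preserves $F$, and has inverse $\Phi_S^{-t}$. It is affine with determinant $1-2t\,b\cdot v_S=1$. It commutes with $\tau(v)$ whenever $b\cdot v=0$. Expanding the two orders of composition gives

$$[\Phi_S^s,\Phi_T^t]=\tau\big(2st(v_T-v_S)\big).\tag{10}$$

Thus the maps $\Phi_S^t$ and the translations orthogonal to $b$ generate a group with central commutators.

*A group independent of $h$.* Order the types. Let $\Gamma$ have generators $z_S$ and $g_{ST}$ for $S\ne T$. Its relations say that all commutators and all $z_S$ are central, and that for $S<T$,

$$z_Sz_T^{-1}=\begin{cases}g_{ST}\,g_{TS}^{-1},&S,T\text{ close},\\ [g_{ST},g_{TS}],&\text{otherwise.}\end{cases}\tag{11}$$

Put $G_S=\langle g_{ST}:T\ne S\rangle$ and apply Lemma 4 with initial sign $+$. Let $X^-$ and $X^+$ be the finite sets of positions reachable under the resulting strategy after an even and an odd number of turns.

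For every $\pi\in X^\mp$ and every $S$, there is $g\in G_S$ with $z_S^{\pm1}g\pi\in X^\pm$. Fix one such $g$ in each case, written as a word in the generators of $G_S$. Fix also a word for each $\pi$. None of these choices depends on $h$.

Now let $\Gamma$ act on $\mathbb R^m$. Send $z_S$ to $\tau(hv_S)$, and for $S<T$ send

$$(g_{ST},g_{TS})\mapsto\begin{cases}\big(\tau(hv_S-hv_{ST}),\ \tau(hv_T-hv_{ST})\big),&S,T\text{ close},\\[2pt] \big(\Phi_S^{\ell_S},\ \Phi_T^{-h/(2\ell_S)}\big),&\text{otherwise.}\end{cases}$$

By (10), these maps satisfy (11), so the action is well defined. Each $g_{ST}$ preserves $F$, and each $z_S$ increases $F$ by $h$. Therefore the elements of $X^-$ preserve $F$, and those of $X^+$ increase it by $h$.

Let $U\subset[0,1]^m$ be a cube centered at $x_0$ on which every $\partial_iF$ is bounded away from zero. Let $U'$ be the concentric cube of half the side, and put

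$$Y=\{y\in U':-h<F(y)<0\},\qquad\Theta=X^+\cup X^-,\qquad\Delta=1.$$

Then $\operatorname{vol}Y\ge ch$. On bounded sets each generator moves points by $O(h^{1/(m-1)})$. Hence $X(y)\subset U\cap\{|F|<h\}$ for all $y\in Y$.

*Blind partners.* For every $x\in X(y)$ and every type $S=(E,L,\sigma)$, the chosen move $z_S^{\pm1}g$ gives a point $x'\in X(y)$ in the opposite class. This move is a product of boundedly many maps of the forms

$$\tau(\pm hv_S),\qquad\tau\big(\pm h(v_S-v_{ST})\big),\qquad\Phi_S^t\ \text{ with }|t|\le\ell_S.$$

The bound on $t$ follows from (9). Consequently $v=x'-x$ is orthogonal to $\sigma$ and supported on $E$, and for some constant $D$,

$$|v_i|\le D\ell_S\quad(i\in L),\qquad|v_i|\le Dh\quad(i\in E\setminus L).\tag{12}$$

Take a network with $N$ nodes and error at most $\epsilon$. Put $E(x)=\{i:\delta_i(x)>Dh\}$. Call $x$ *regular* if $|E(x)|\ge3$ and three coordinates of $E(x)$ have clearance greater than $Dh^{(|E(x)|-2)/(m-1)}$.

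At a regular point, let $L$ consist of three such coordinates and take $S=(E(x),L,\sigma(x))$. By (12), $x'-x$ is blind at $x$. So Lemma 2 applies with $Z$ the set of irregular points of $U\cap\{|F|<h\}$.

*The irregular points.* Fix the winner and the set $E(x)$. In $U$, the condition $|F|<h$ confines any one coordinate to length $O(h)$ once the others are given.

If $|E(x)|\le2$, then $m-2$ coordinates have clearance at most $Dh$. These points have volume $O(h^{m-1})$.

Otherwise write $|E(x)|=k+2$. At an irregular point, $m-2-k$ coordinates have clearance at most $Dh$, and $k$ others have clearance at most $Dh^{k/(m-1)}$. One of the remaining two coordinates is confined by $|F|<h$. These points have volume $O(h^{1+\beta})$, where

$$\beta=m-2-k+\frac{k^2}{m-1}\ \ge\ m-2-\frac{m-1}{4}=\frac{3m-7}{4}.$$

Summing over winners and sets of coordinates gives $\operatorname{vol}Z\le CNh^{1+(3m-7)/4}$. By Lemma 2,

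$$ch\le Nh^{1+(3m-7)/4}+\epsilon.$$

Taking $h$ to be a large constant multiple of $\epsilon$ completes the proof. ◊

## IV. Concluding Remarks

For generic smooth functions, the dyadic network of [4] already has the optimal order. For classification it does not. Overlapping templates reduce the exponent to about $m/2$ for flat boundaries and about $3m/4$ for curved ones, and neither fraction can be improved. The independence conditions in Theorems 2 and 3 hold for almost every choice of coefficients.

The lower bounds used (2) only through the fact that $T_j$ is a function of $M_j$. They therefore also cover choice-by-difference, a separate vigilance for each node, and nearest neighbor or nearest box classifiers in the $\ell_1$ distance.

Some exponents are not determined exactly. The gap is $1$ for half-spaces in even dimension. For curved boundaries it is $1$ in odd dimension and $5/4$ in even dimension. The constants depend heavily on $m$, so the results describe high accuracy in a fixed dimension. Like the results of [4], they concern what the networks can represent. The lower bounds apply to every training procedure, but we do not claim that the usual learning rule finds the networks of Lemma 3.
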